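# Sharp Regularization Thresholds and Double Descent for Cauchy-Weighted Continuum GMM Estimation of Tempered Stable Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized method of moments with a continuum of conditions (CGMM) estimates a law from its empirical characteristic function. It inverts an estimated covariance operator with the help of a Tikhonov parameter $\gamma_n$, and the standard efficiency theorem requires $\gamma_n\to0$ and $n^{1/2}\gamma_n\to\infty$. For the Cauchy weight on the frequencies, we determine exactly which sequences $\gamma_n\in[0,1]$ work. We assume i.i.d. data, a compact parameter set, and a regular family of smooth, unimodal, rapidly decaying densities that allows changes of scale. This covers the tempered stable subordinator and the classical and normal tempered stable laws. The estimator is efficient if and only if $\gamma_n\to0$ and $n^2\gamma_n\to\infty$. It is inconsistent when $n^4\gamma_n$ tends to a positive constant, but recovers with still less regularization. If $n^5\gamma_n\to0$, and in particular without any regularization, it is asymptotically normal with $14/9$ times the Cramér–Rao covariance. For tempered stable laws with normal or uniform weights, we show that $\gamma_n\to0$ and $\gamma_n\ge n^{-2+\eta}$ for some $\eta>0$ suffice for efficiency.

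***Keywords:*** Tempered stable distributions; Continuum of moment conditions; Regularization; Double descent; Spacings

*2020 Mathematics Subject Classification:* 60E07; 62F12; 62G30; 62P20

## 1 Introduction

We ask how much regularization is needed to estimate a distribution efficiently from its empirical characteristic function, and what happens when less is used.

Tempered stable laws are standard models for financial returns (Carr et al., 2002; Rosiński, 2007). Their characteristic functions are explicit, while their densities are not. Feuerverger and McDunnough (1981) showed that matching the characteristic function on a rich enough grid comes arbitrarily close to efficiency. The CGMM of Carrasco and Florens (2000, 2002) uses all frequencies, weighted by a density $w$. It replaces the unbounded inverse of the covariance operator by a Tikhonov approximation with parameter $\gamma_n$. See also Carrasco et al. (2007) and Carrasco and Kotchoni (2017).

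Massing (2023) applies this theory to three tempered stable families under the condition $\gamma_n\to0$, $n^{1/2}\gamma_n\to\infty$. In his simulations for the subordinator, the CGMM has more bias and variance than maximum likelihood, and he names the choice of $\gamma_n$ as a possible cause. He also records the usual objection to omitting regularization: with more moment conditions than observations, the covariance matrix cannot be inverted. We know of no necessary lower bound on $\gamma_n$ in this literature, and of no limit theory for $\gamma_n=0$.

We make three contributions, under Assumptions 1 and 2 below, which we verify for the three families. First, we enlarge the known range of efficiency to $\gamma_n\to0$ with $\gamma_n\ge c/n$ for general weights. For weights with all moments, $\gamma_n\ge n^{-2+\eta}$ can replace the lower bound. Second, for the Cauchy weight, we give necessary and sufficient conditions for efficiency and for $\sqrt n$-consistency. Third, for the same weight, we find a double descent. As $\gamma_n$ decreases, the estimator is first efficient, then biased, then inconsistent, and finally $\sqrt n$-consistent again. Its efficiency at $\gamma_n=0$ is $9/14$, whatever the model.

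Three other lines of work are related. Estimating the weighting matrix causes a bias that grows with the number of moments (Donald et al., 2003; Newey and Smith, 2004), and Bennett and Kallus (2023) prove efficiency of a kernel GMM with a slowly vanishing ridge penalty. Double descent is known from regression (Belkin et al., 2019; Hastie et al., 2022), where the peak is usually due to variance. Ours is due to bias. Finally, estimators based on spacings have covariances that are constant multiples of the Cramér–Rao bound (Ghosh and Jammalamadaka, 2001; Ekström et al., 2020). Our starting point is that the unregularized CGMM is essentially an estimator of this kind.

Section 2 introduces the distributions and our assumptions. Section 3 defines the estimator and rewrites it in terms of the order statistics. Section 4 states the theorems, and Section 5 lists open questions. The appendix contains the proofs.

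## 2 Tempered stable distributions

We use the parametrizations of Massing (2023). All scale parameters $\delta$ and tempering parameters $\lambda$ are positive.

- The *tempered stable subordinator* $TSS(\alpha,\delta,\lambda)$, $\alpha\in(0,1)$, is the driftless infinitely divisible law on $(0,\infty)$ with Lévy density $\delta e^{-\lambda y}y^{-1-\alpha}$.
- The *classical tempered stable law* $CTS(\alpha,\delta_+,\delta_-,\lambda_+,\lambda_-,\mu)$, $\alpha\in(0,2)$, has mean $\mu$, no Gaussian part, and Lévy density $\delta_\pm e^{-\lambda_\pm|y|}|y|^{-1-\alpha}$ for $\pm y>0$.
- The *normal tempered stable law* $NTS(\alpha,\beta,\delta,\lambda,\mu)$ is the law of $\mu+\beta Y+\sqrt YZ$, where $Y\sim TSS(\alpha,\delta,\lambda)$ and $Z\sim N(0,1)$ are independent.

Our proofs use only a few properties of these families. Let $P_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be laws on $\mathbb R$ with densities $f_\theta$ and characteristic functions $\varphi_\theta$. At the true parameter $\theta_0$ we write $P,f,\varphi$, and $s=\nabla_\theta\log f_\theta|_{\theta_0}$ for the score. The sample $X_1,\dots,X_n$ is i.i.d. from $P$, with empirical measure $P_n$.

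**Assumption 1.**

(i) $\Theta$ is compact and $\theta_0$ is an interior point. The density $f$ is unimodal. For $\theta\ne\theta_0$ we have $P_\theta\neq P$ and $P_\theta\ll P$.

(ii) $f_\theta(x)$ is smooth in $(\theta,x)$. For all $m\ge1$, $\varepsilon\in(0,1)$ and every partial derivative $\partial$ in $(\theta,x)$ of any order, there is a $C$ such that, on $\Theta\times\mathbb R$,
$$f_\theta(x)\le C(1+|x|)^{-m},\qquad|\partial f_\theta(x)|\le Cf_\theta(x)^{1-\varepsilon}.$$

(iii) The Fisher information $I=Pss^\top$ is nonsingular.

The next assumption is needed only for the negative results.

**Assumption 2.** There are $\sigma_0\in(0,1)$ and a $C^1$ curve $\theta:[\sigma_0,1]\to\Theta$ with $\theta(1)=\theta_0$ such that $f_{\theta(\sigma)}(x)=\sigma^{-1}f(x/\sigma)\le Cf(x)^{9/10}$.

**Proposition 1.** *The TSS, CTS and NTS families satisfy Assumptions 1 and 2 for every compact subset $\Theta$ of their parameter spaces and every interior point $\theta_0$ of $\Theta$.*

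## 3 Estimation method

### 3.1 A continuum of moment conditions

Let $w$ be a probability density on $\mathbb R$. We call it *admissible* if $w>0$ almost everywhere, or if $\int e^{c|x|}dP_\theta<\infty$ for every $\theta$ and some $c=c(\theta)>0$. For tempered stable laws every $w$ is admissible.

In the complex Hilbert space $L^2(w)$ put $e_x(t)=e^{\mathrm itx}$ and $\hat\varphi_n=n^{-1}\sum_je_{X_j}$. With $(u\otimes u)v=\langle v,u\rangle u$, the covariance operator and its estimate are
$$K=\mathbb E\,(e_{X_1}-\varphi)\otimes(e_{X_1}-\varphi),\qquad K_n=\frac1n\sum_{j=1}^n(e_{X_j}-\hat\varphi_n)\otimes(e_{X_j}-\hat\varphi_n).$$
Let $\gamma_n\in[0,1]$ be deterministic. Put $B_n=(K_n^2+\gamma_n)^{-1}K_n$ if $\gamma_n>0$. For $\gamma_n=0$ take the limit of this expression, the Moore–Penrose inverse of $K_n$. The CGMM estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
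$$Q_n(\theta)=\langle B_n(\hat\varphi_n-\varphi_\theta),\hat\varphi_n-\varphi_\theta\rangle .$$
We call it *efficient* if $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,I^{-1})$, and *$\sqrt n$-consistent* if this sequence is tight.

### 3.2 The Cauchy weight

Let $w(t)=1/(\pi(1+t^2))$, so that $\langle e_x,e_y\rangle=e^{-|x-y|}$. For the order statistics put
$$\Delta_i=X_{(i+1)}-X_{(i)},\qquad\Delta_0=\Delta_n=\infty,\qquad\kappa_i=\tfrac12\tanh\tfrac{\Delta_{i-1}}2+\tfrac12\tanh\tfrac{\Delta_i}2 .$$
Let $M$ be the symmetric $n\times n$ matrix with
$$v^\top Mv=n\gamma_n^{1/2}\Big(\sum_{i=1}^{n-1}\frac{(v_{i+1}-v_i)^2}{2\sinh\Delta_i}+\min_{c\in\mathbb R}\sum_{i=1}^n\kappa_i(v_i-c)^2\Big).\tag{1}$$
Define functions $\ell_1,\dots,\ell_n$ as follows. On $[X_{(i)},X_{(i+1)}]$,
$$\ell_i(x)=\frac{\sinh(X_{(i+1)}-x)}{\sinh\Delta_i},\qquad\ell_{i+1}(x)=\frac{\sinh(x-X_{(i)})}{\sinh\Delta_i}.$$
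Further, $\ell_1(x)=e^{x-X_{(1)}}$ for $x<X_{(1)}$ and $\ell_n(x)=e^{X_{(n)}-x}$ for $x>X_{(n)}$. All other values are zero. Then $\ell_0=1-\sum_{i\ge1}\ell_i$ is nonnegative. For integrable $g$ define $W(g)\in\mathbb R^n$ by
$$W_i(g)=n\int\Big(\ell_i+\frac{\kappa_i}{\sum_j\kappa_j}\,\ell_0\Big)g\,dx .$$
We write $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|_n$.

**Proposition 2.** *For the Cauchy weight and every $\gamma_n\ge0$, almost surely,*
$$Q_n(\theta)+1=\langle W(f_\theta),A\,W(f_\theta)\rangle_n,\qquad A=(1+M^2)^{-1}.$$

The numbers $W_i(f_\theta)/n$ are kernel quadrature weights. As for the Brownian kernel (Diaconis, 1988), they are close to those of the trapezoidal rule, $\frac12P_\theta([X_{(i-1)},X_{(i+1)}])$. For $\gamma_n=0$ we have $A=1$, so the CGMM essentially minimizes a sum of squared overlapping spacings.

## 4 Asymptotic results

We begin with general weights. Let $N(\rho)=\operatorname{tr}K(K+\rho)^{-1}$ be the effective dimension of Caponnetto and De Vito (2007).

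**Theorem 1.** *Let Assumption 1 hold, let $w$ be admissible, and let $\gamma_n\in(0,1]$ satisfy*
$$N(\gamma_n^{1/2})=o(n\gamma_n^{1/2}).\tag{2}$$
*Then $\hat\theta_n$ is $\sqrt n$-consistent. If $\gamma_n\to0$, then $\hat\theta_n-\theta_0=I^{-1}P_ns+o_P(n^{-1/2})$, so $\hat\theta_n$ is efficient. Under Assumption 2, it is efficient only if $\gamma_n\to0$.*

*Condition (2) holds for every $w$ if $\inf_nn\gamma_n>0$. It also holds if $w$ has all moments and $\gamma_n\ge n^{-2+\eta}$ for some $\eta>0$.*

In particular, a fixed $\gamma_n$, as in the simulations of Massing (2023), does not attain the Cramér–Rao bound. The next two theorems are our main results.

**Theorem 2.** *Let Assumption 1 hold, let $w$ be the Cauchy weight, and fix $\eta>0$.*

*(a) If $\gamma_n\to0$ and $\gamma_n\ge n^{-4+\eta}$, then*
$$\hat\theta_n-\theta_0=I^{-1}P_ns-\frac{1}{2n\gamma_n^{1/4}}\,I^{-1}\!\int s\sqrt f\,dx+o_P\Big(\frac1{\sqrt n}+\frac1{n\gamma_n^{1/4}}\Big).$$

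*(b) If $n^4\gamma_n$ converges to a positive constant and Assumption 2 holds, then $\mathbb P(|\hat\theta_n-\theta_0|>c)\to1$ for some $c>0$.*

*(c) If $0\le\gamma_n\le n^{-4-\eta}$, then*
$$\hat\theta_n-\theta_0=\frac{Z_n}{\sqrt n}+\frac\pi{12}\,n^2\gamma_n^{1/2}\,I^{-1}\!\int sf^2dx+o_P\Big(\frac1{\sqrt n}+n^2\gamma_n^{1/2}\Big),$$
*where $Z_n\Rightarrow N(0,\frac{14}9I^{-1})$.*

*Under Assumption 2, the integrals in (a) and (c) are nonzero vectors.*

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $w$ be the Cauchy weight, and let $\gamma_n\in[0,1]$ be any sequence.*

*(a) $\hat\theta_n$ is efficient if and only if $\gamma_n\to0$ and $n^2\gamma_n\to\infty$.*

*(b) $\hat\theta_n$ is $\sqrt n$-consistent if and only if $\min\{(n^2\gamma_n)^{-1},\,n^5\gamma_n\}$ is bounded.*

| $\gamma_n=n^{-r}$ | order of $\hat\theta_n-\theta_0$ | limit behavior |
|---|---|---|
| $r=0$ | $n^{-1/2}$ | not efficient |
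| $0<r<2$ | $n^{-1/2}$ | efficient |
| $r=2$ | $n^{-1/2}$ | covariance $I^{-1}$, nonzero mean |
| $2<r<4$ | $n^{r/4-1}$ | bias dominates |
| $r=4$ | $1$ | inconsistent |
| $4<r<5$ | $n^{2-r/2}$ | bias dominates |
| $r=5$ | $n^{-1/2}$ | covariance $\frac{14}9I^{-1}$, nonzero mean |
| $r>5$, or $\gamma_n=0$ | $n^{-1/2}$ | covariance $\frac{14}9I^{-1}$, mean zero |

*Table 1: The CGMM with Cauchy weight under Assumptions 1 and 2.*

Table 1 has an informal explanation. The estimator effectively uses about $\gamma_n^{-1/4}$ moment conditions. This number reaches $\sqrt n$ at $r=2$ and $n$ at $r=4$. The conditions are spread over the line with density proportional to $\sqrt f$, and each contributes a bias proportional to the local score. This gives $\int s\sqrt f$. Without regularization there is one condition per observation. Their density is then $f$, and the bias disappears because $\int sf=0$.

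## 5 Conclusions and Future Work

For the Cauchy weight and the families considered, regularization is needed for efficiency but not for $\sqrt n$-consistency. The worst choice of $\gamma_n$ is a small positive one, not zero. All our results are asymptotic and pointwise in $\theta_0$. For normal and uniform weights we have only a sufficient lower bound on $\gamma_n$. Whether the exponent $2$ is sharp for them, and how their unregularized estimators behave, remains open.

## A Appendix: Proofs

Positive constants $c,C$ may change from line to line. We write $\rho=\gamma_n^{1/2}$.

### A.1 Proof of Proposition 1

*Basic properties.* The function $\varphi_\theta(t)$ is smooth in $(\theta,t)$, and each derivative is at most $C\exp(-c|t|^c)$, locally uniformly in $\theta$. By Fourier inversion, $f_\theta(x)$ is smooth with locally uniformly bounded derivatives. In particular $f_\theta(x)^2\le CP_\theta([x-1,x+1])$. Since the laws have exponential moments, $f_\theta(x)\le Ce^{-c|x|}$.

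The laws are self-decomposable (for NTS, see Sato, 2001) and hence unimodal (Yamazato, 1978). The densities are positive on $(0,\infty)$ for TSS and on $\mathbb R$ otherwise.

*Identification.* For (i) and (iii) we show that the law determines $\theta$ and that no nontrivial directional derivative of $\varphi_\theta$ vanishes identically. For TSS and CTS, the logarithm of the Lévy density is $\log\delta_\pm-(1+\alpha)\log|y|-\lambda_\pm|y|$, and $\mu$ is the mean. Both claims follow from the linear independence of $1,\log|y|,|y|$ on a half-line.

For NTS, the cumulant generating function is $\mu u+\delta\Gamma(-\alpha)(p(u)^\alpha-\lambda^\alpha)$ with $p(u)=\lambda-\beta u-u^2/2$. It is finite exactly between the two roots of $p$. The roots determine $(\beta,\lambda)$, the singularity at a root determines $(\alpha,\delta)$, and $\mu$ follows. A directional derivative equals $(c_1\log p+c_2)p^\alpha+(c_3+c_4u)p^{\alpha-1}$ plus an affine function. Suppose it vanishes. Letting $u$ tend to both roots shows first that $c_3=c_4=0$ and then that the affine part is zero. Hence $c_1=c_2=0$, and the direction is zero.

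*Derivative bounds.* On the half-line that starts at $x$ and points away from the mode, $f_\theta$ is bounded by $f_\theta(x)$. Apply there the Landau–Kolmogorov inequality $\|g'\|_\infty\le C_m\|g\|_\infty^{1-1/m}\|g^{(m)}\|_\infty^{1/m}$. It shows that $f_\theta^\varepsilon$ is Lipschitz in $x$ for every $\varepsilon\in(0,1)$, locally uniformly in $\theta$.

Consider first TSS, CTS, and the NTS subfamily $\beta=\mu=0$. For small $r>0$ take the box of points $(\theta',x')$ with
$$\alpha-\alpha',\ \delta-\delta'\in[r,2r],\qquad\lambda'-\lambda\in[2r,3r],\qquad|x'-x|\le r.$$
For CTS we impose this for both signs and add $|\mu'-\mu|\le r$. Since $\log y\le y$, the Lévy density at $\theta'$ is at most that at $\theta$. For NTS this applies to the Lévy density of $Y$.

So $P_\theta$ is the convolution of $P_{\theta'}$ with the law of some variable $R$. Comparing means and variances gives $\mathbb ER^2\le Cr$. Thus $f_\theta(x)\ge\frac12\inf_{|y|\le C\sqrt r}f_{\theta'}(x-y)$, and on the box
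$$f_{\theta'}(x')^\varepsilon\le(2f_\theta(x))^\varepsilon+C\sqrt r .$$
If $f_\theta(x)>0$, choose $r=cf_\theta(x)^{2\varepsilon}$ with $c$ small. For large $m$, the Taylor polynomial of degree $m-1$ at $(\theta,x)$ is then bounded on the box by $C(f_\theta(x)+r^m)\le Cf_\theta(x)$. Rescale by $r$ and use the equivalence of norms on polynomials. A derivative of order $k<m$ at $(\theta,x)$ is therefore at most $Cr^{-k}f_\theta(x)\le Cf_\theta(x)^{1-2k\varepsilon}$. This is (ii), as $\varepsilon$ is arbitrary. If $f_\theta(x)=0$, we are in the TSS case with $x\le0$, where all derivatives vanish.

For general NTS laws, the mixture representation gives
$$f_{(\alpha,\beta,\delta,\lambda,\mu)}(x)=c(\theta)\,e^{\beta(x-\mu)}f_{(\alpha,0,\delta,\lambda+\beta^2/2,0)}(x-\mu)$$
with $c(\theta)$ smooth and positive. Hence $|\partial f_\theta|\le C(1+|x|)^ke^{\varepsilon|\beta x|}f_\theta^{1-\varepsilon}$. Now (ii) follows from $f_\theta\le Ce^{-c|x|}$.

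*Assumption 2.* Each family is closed under scaling. Let $\sigma\le1$. By unimodality, $f(x/\sigma)\le f(x)$ for large $|x|$, and the ratio is bounded on compact subsets of $\{f>0\}$. Only $x\downarrow0$ for TSS remains. The TSS density is an exponentially tilted positive stable density, so $\log f(x)\sim-cx^{-\alpha/(1-\alpha)}$ there (Zolotarev, 1986, Section 2.5). It suffices to take $\sigma_0$ so close to one that $\sigma_0^{\alpha/(1-\alpha)}>9/10$. ∎

### A.2 Preliminaries

By Assumption 1(ii), $f_\theta^\varepsilon$ is Lipschitz in $\theta$ near $\theta_0$. So for every $m$,
$$f_\theta\le C_m(f+|\theta-\theta_0|^m).\tag{3}$$
Fix $\eta,\varepsilon>0$ and a $\theta$-derivative $\partial$ of order zero or more. Then
$$|\partial f_\theta(x)|\le Cn^\varepsilon f(x)+Cn^{-2}(1+x^2)^{-1}\qquad\text{for }|\theta-\theta_0|\le n^{-\eta}.\tag{4}$$
Indeed, where $f\ge n^{-8}$, (3) gives $|\partial f_\theta|\le Cf^{1-\varepsilon/8}\le Cn^\varepsilon f$. Elsewhere $|\partial f_\theta|\le Cf_\theta^{1/2}\le Cn^{-2}f_\theta^{1/4}$.

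Let $L^2_0(P)$ be the space of centered complex functions in $L^2(P)$. Define $T:L_0^2(P)\to L^2(w)$ by $Tp=\int e_xp(x)f(x)\,dx$. Then
$$(T^*u)(x)=\langle u,e_x-\varphi\rangle,\qquad K=TT^*,\qquad\nabla\varphi_\theta|_{\theta_0}=Ts.$$

**Lemma 1.** *Let Assumption 1 hold and let $w$ be admissible. Then $T$ is injective and $\|f_\theta-f\|_{L^1}\ge c|\theta-\theta_0|$. For all $\gamma_n\in[0,1]$,*
$$|\hat\theta_n-\theta_0|^2\le CQ_n(\theta_0)+O_P(n^{-1/2}).$$

*Proof.* Suppose the Fourier transform of $pf$, or of $f_\theta-f$, vanishes $w$-almost everywhere. It then vanishes identically, by continuity if $w>0$ and by analyticity otherwise. So $T$ is injective, and $\varphi_\theta\ne\varphi$ in $L^2(w)$ for $\theta\ne\theta_0$.

Since $P_\theta\ll P$, the difference $\varphi_\theta-\varphi$ lies in the closure of the range of $T$, where $T^*$ is injective. The smooth map $\theta\mapsto T^*(\varphi_\theta-\varphi)$ thus vanishes only at $\theta_0$. Its derivative $T^*Ts$ there has full rank. By compactness,
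$$c|\theta-\theta_0|\le\|T^*(\varphi_\theta-\varphi)\|\le\|f_\theta-f\|_{L^1}.$$
Finally, $\|K_n\|\le1$ gives $B_n\ge K_n/2$. Also $\|K_n-K\|+\|\hat\varphi_n-\varphi\|=O_P(n^{-1/2})$. Hence $\|T^*(\varphi_{\hat\theta_n}-\varphi)\|^2\le2Q_n(\hat\theta_n)+O_P(n^{-1/2})$, and $Q_n(\hat\theta_n)\le Q_n(\theta_0)$. ∎

### A.3 Proof of Theorem 1

Write $N=N(\rho)$. Since $c\le N\le1/\rho$, condition (2) implies $n\rho\to\infty$ and $N=o(\sqrt n)$. Put $S=(K+\rho)^{1/2}$, $h=\hat\varphi_n-\varphi$ and $\xi_j=S^{-1}(e_{X_j}-\varphi)$. Then $\|\xi_j\|^2\le4/\rho$, $\mathbb E\|\xi_j\|^2=N$ and $\|S^{-1}h\|^2=O_P(N/n)$. Moreover,
$$\mathcal E:=S^{-1}(K_n-K)S^{-1}=\frac1n\sum_j(\xi_j\otimes\xi_j-\mathbb E\,\xi_j\otimes\xi_j)-S^{-1}h\otimes S^{-1}h .$$
The average has mean squared Hilbert–Schmidt norm at most $4N/(n\rho)$, so $\|\mathcal E\|=o_P(1)$. For deterministic $u$ with $\|u\|\le C$ we have $\mathbb E|\langle u,\xi_j\rangle|^2\le C$. This gives the better bound
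$$\|\mathcal Eu\|=O_P((n\rho)^{-1/2}+N/n).\tag{5}$$

Let $R_n^\pm=(K_n\pm\mathrm i\rho)^{-1}$, so that $B_n=(R_n^++R_n^-)/2$. Define $R^\pm$ and $B$ in the same way from $K$. We have $\|SR^\pm S\|\le\sqrt2$, and therefore $\|SR_n^\pm S\|=O_P(1)$. The resolvent identity reads
$$S(R_n^\pm-R^\pm)S=-(SR_n^\pm S)\,\mathcal E\,(SR^\pm S).\tag{6}$$
In particular $Q_n(\theta_0)=O_P(N/n)$. By Lemma 1, $|\hat\theta_n-\theta_0|\le n^{-1/5}$ with probability tending to one.

*Gradient.* We have $\frac12\nabla Q_n(\theta_0)=-\operatorname{Re}\langle B_nTs,h\rangle$ and $\|S^{-1}T\|\le1$. By (5) and (6), replacing $B_n$ by $B$ causes an error
$$O_P\big(((n\rho)^{-1/2}+N/n)(N/n)^{1/2}\big)=o_P(n^{-1/2}).$$
So $\frac12\nabla Q_n(\theta_0)=-P_ns_n+o_P(n^{-1/2})$, where $s_n=\operatorname{Re}T^*BTs$.

*Hessian.* By (4), the first two $\theta$-derivatives satisfy $\|S^{-1}\partial\varphi_\theta\|\le Cn^\varepsilon$ for $|\theta-\theta_0|\le n^{-1/5}$. Together with (6), this gives $\frac12\nabla^2Q_n=J_n+o_P(1)$ uniformly on that ball, where $J_n=Ps_ns^\top$. As $B\ge K/2$, the eigenvalues of $J_n$ are bounded away from zero. The first-order condition yields
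$$\hat\theta_n-\theta_0=J_n^{-1}P_ns_n+o_P(n^{-1/2}).$$

*Efficiency.* With $L=T^*T$ we have $T^*BT=L^2(L^2+\gamma_n)^{-1}$. This is a contraction, which proves $\sqrt n$-consistency. If $\gamma_n\to0$, it converges strongly to the identity because $L$ is injective. Then $s_n\to s$ in $L^2(P)$ and $J_n\to I$.

Suppose instead that $\gamma_n$ has a positive limit along a subsequence. Then $J_n^{-1}s_n$ converges to a bounded function $\psi$ with $P\psi s^\top=1$. The asymptotic covariance exceeds $I^{-1}$ by the covariance of $\psi-I^{-1}s$, so efficiency would force $s$ to be bounded. Under Assumption 2,
$$\theta'(1)^\top s\,f=-f-xf'.\tag{7}$$
A bounded score would thus give $f(x)\ge c|x|^{-C}$ on a half-line, contradicting Assumption 1(ii).

*Condition (2).* By dominated convergence, $\rho N(\rho)\to0$ as $\rho\to0$. This gives (2) if $\inf n\gamma_n>0$. Now let $w$ have all moments. Take a grid of mesh $\rho^{1/m}$ in $[-\rho^{-1/m},\rho^{-1/m}]$. Let $\mathcal V$ be spanned by $\varphi$ and the derivatives of $x\mapsto e_x$ of order less than $m$ at the grid points. Then $\dim\mathcal V\le C\rho^{-2/m}$, and Taylor's formula gives $\mathbb E\operatorname{dist}(e_{X_1},\mathcal V)^2\le C\rho$. Hence $N(\rho)\le\dim\mathcal V+C\le C\rho^{-2/m}$ for every $m$. This gives (2) for $\gamma_n\ge n^{-2+\eta}$. ∎

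### A.4 Proof of Proposition 2

Let $G=(e^{-|X_{(i)}-X_{(j)}|})_{ij}$. This is the covariance matrix of a sampled Ornstein–Uhlenbeck process. By the Markov property,
$$v^\top G^{-1}v=v_1^2+\sum_i\frac{(v_{i+1}-e^{-\Delta_i}v_i)^2}{1-e^{-2\Delta_i}}=\sum_i\frac{(v_{i+1}-v_i)^2}{2\sinh\Delta_i}+\sum_i\kappa_iv_i^2 .$$
So $G^{-1}\mathbf1=\kappa$, and $M=n\rho J$ with $J=G^{-1}-\kappa\kappa^\top/\sum_j\kappa_j$. One checks directly that $\sum_{j\ge1}G_{ij}\ell_j(x)=e^{-|X_{(i)}-x|}$.

Put $\Phi v=\sum_iv_ie_{X_{(i)}}$. By a Lagrange multiplier argument, $W(f_\theta)/n$ minimizes $\|\varphi_\theta-\Phi v\|$ subject to $\sum_iv_i=1$. The range of $K_n$ is $\Phi(\mathbf1^\perp)$. The projection of $\varphi_\theta-\hat\varphi_n$ onto it is therefore $\Phi v$ with $v=(W(f_\theta)-\mathbf1)/n$.

Let $G_0$ be the compression of $G$ to $\mathbf1^\perp$. On $\mathbf1^\perp$ we have $K_n\Phi=\Phi G_0/n$ and $JG_0=1$. Hence
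$$Q_n(\theta)=v^\top G_0\,\frac{G_0}n\Big(\frac{G_0^2}{n^2}+\gamma_n\Big)^{-1}v=n\,v^\top Av .$$
The claim follows from $A\mathbf1=\mathbf1$ and $\langle W(f_\theta),\mathbf1\rangle_n=1$. ∎

### A.5 Spacings

From now on $w$ is the Cauchy weight and Assumption 1 holds. We write $Y_n=O^*(c_n)$ if $Y_n=O_P(n^\varepsilon c_n)$ for every $\varepsilon>0$.

A $C^1$ function $p$ on $\{f>0\}$ is *tame* if $|p|+|p'|\le C_\varepsilon f^{-\varepsilon}$ for every $\varepsilon>0$. Tame functions form an algebra that contains $\partial f_\theta/f$ at $\theta_0$ for every derivative $\partial$. We identify $p$ with the vector $(p(X_{(i)}))_i$ and multiply vectors coordinatewise.

Let $F$ be the distribution function of $P$, and put $\bar u=\min(u,1-u)$. By unimodality, $x=F^{-1}(u)$ satisfies $\bar u\le P(f\le f(x))\le f(x)^{1-\varepsilon}\int f^\varepsilon$. So for every $\varepsilon>0$ and every tame $p$,
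$$f(F^{-1}(u))\ge c_\varepsilon\bar u^{1+\varepsilon},\qquad|(p\circ F^{-1})'(u)|\le C\bar u^{-9/8}.\tag{8}$$

Put $U_i=F(X_{(i)})$, $U_0=0$ and $U_{n+1}=1$. On an enlarged probability space,
$$D_i:=U_{i+1}-U_i=\frac{E_i}{n\bar E},\qquad\bar E=\frac1n\sum_{i=0}^nE_i,$$
where the $E_i$ are independent standard exponential variables. Let
$$\zeta_i=\tfrac12(E_{i-1}+E_i)-1,\qquad y_i=\min(i,n+1-i)/n .$$

By the theorem of Daniels (1945), $\mathbb P(U_i\ge ci/n\text{ for all }i)=1-c$. For statements in probability we may therefore work on the *regular event*, on which for all $i$
$$U_i\ge ci/n,\quad1-U_i\ge c(n+1-i)/n,\quad\tfrac12\le\bar E\le2,\quad E_i\le2\log n.$$
Let $\|p\|_B$ denote the supremum of $|p|$ plus its total variation on an interval $B$. On the regular event, (8) gives
$$f(X_{(i)})\ge cy_i^{9/8},\qquad\|p\|_{[X_{(i)},X_{(n+1-i)}]}\le Cy_i^{-1/8}\quad(i\le(n+1)/2).\tag{9}$$

**Lemma 2.** *If $|p|+|p'|\le Cf^{-\omega}$ with $0<\omega<1$, then*
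$$W(pf)=p(1+\zeta)/\bar E+r,\qquad\sum_i|r_i|=O^*(n^\omega).$$
*For tame $p$, in particular, $\sum_i|r_i|=O^*(1)$ and $\|r\|_n=O^*(n^{-1/2})$.*

*Proof.* The interval $[X_{(1)},X_{(n)}]$ has length $O^*(1)$, and $1/f=O^*(n)$ on it by (8). Let $C_p$ and $C_f$ be the suprema of $|p|+|p'|$ and $1+|f'/f|$ on the $i$-th gap. Uniformly in $i$, they are $O^*(n^\omega)$ and $O^*(1)$. For $k\in\{i,i+1\}$,
$$\Big|\int_{X_{(i)}}^{X_{(i+1)}}\ell_k\,pf-\tfrac12p(X_{(k)})D_i\Big|+\int_{X_{(i)}}^{X_{(i+1)}}\ell_0|p|f\le CC_pC_f\Delta_iD_i.\tag{10}$$
This is trivial if $C_f\Delta_i\ge1$. Otherwise $f$ is constant on the gap up to a factor $1+O(C_f\Delta_i)$, and $p$ is constant up to $O(C_p\Delta_i)$. Moreover, $\ell_k$ is linear up to $O(\Delta_i)$ and $\ell_0\le\Delta_i$. This proves (10).

Since $\max_iD_i=O^*(1/n)$, the bounds (10) sum to $O^*(n^{\omega-1})$. By (8), the integral of $|p|f$ outside $[X_{(1)},X_{(n)}]$ is of the same order. ∎

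The next lemma is a weighted version of a classical limit theorem for spacings (Holst, 1979).

**Lemma 3.** *Let $p$ be tame, and let $\chi_i$ be a fixed polynomial in $\zeta_i$ with mean zero. Then $\sqrt n\langle p,\chi\rangle_n\Rightarrow N(0,\varsigma^2Pp^2)$, where $\varsigma^2=\lim n^{-1}\operatorname{Var}\sum_i\chi_i$.*

*Proof.* Let $Y_n(u)=n^{-1/2}\sum_{U_i\le u}\chi_i$. The statistic equals $\int p\circ F^{-1}dY_n$. Donsker's theorem for 1-dependent sequences and the Glivenko–Cantelli theorem show that $Y_n$ converges in law, in the uniform norm, to $\varsigma$ times a Brownian motion. Integration by parts gives the limit of the integral over $[\delta,1-\delta]$.

Doob's inequality on dyadic ranges, applied to even and odd indices separately, gives $\max_{k\le n}(nk)^{-1/4}|\sum_{i\le k}\chi_i|=O_P(1)$. On the regular event, therefore, $\sup_uu^{-1/4}|Y_n(u)|=O_P(1)$. By (8), the integral over $(0,\delta)$ is $O_P(1)\delta^{1/8}$. The other end is symmetric. Let $\delta\to0$. ∎

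### A.6 The quadratic term

Put $a_n=n^2\rho$ and $|x|_-^2=\langle x,(1+M)^{-1}x\rangle_n$. The next proof uses bracketing and subadditivity, as in stochastic homogenization (Dal Maso and Modica, 1986).

**Lemma 4.** *There is a bounded, continuous, strictly decreasing function $\Psi$ on $(0,\infty)$ with the following property. Suppose $n\gamma_n\le1$ and $a_n\to a\in(0,\infty]$. For tame $p,q$ we have $|p\zeta|_-^2=O_P(a_n^{-1/2})$, and in probability*
$$\begin{aligned}a_n^{1/2}\langle p\zeta,A\,q\zeta\rangle_n&\to\tfrac12\int pq\sqrt f\,dx&&(a=\infty),\\ \langle p\zeta,A\,q\zeta\rangle_n&\to\int pq\,(\Psi(af)-1)f\,dx&&(a<\infty).\end{aligned}$$

*Proof.* **Step 1: blocks.** Fix $z>0$. We first study
$$n\langle x,(1+zM)^{-1}x\rangle_n=\sup_v\{2x^\top v-v^\top v-z\,v^\top Mv\},\qquad x=p\zeta.\tag{11}$$
For a block $B$ of $L$ consecutive indices and $\tau>0$, put
$$H_B^+(x)=\sup_v\Big\{\sum_{i\in B}(2x_iv_i-v_i^2)-\frac\tau2\sum_{i,i+1\in B}\frac{(v_{i+1}-v_i)^2}{E_i}\Big\}.$$
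Let $H_B^-(x)\le H_B^+(x)$ be the supremum over those $v$ that vanish at both ends of $B$. The square roots of $H_B^\pm$ are seminorms in $x$.

Let $\bar x$ be the block mean and $Y_i$ the partial sums of $x-\bar x$. Then $\sum x_iv_i=\bar x\sum v_i-\sum Y_i(v_{i+1}-v_i)$, so $H_B^+(x)\le L\bar x^2+2\tau^{-1}\sum E_iY_i^2$. Another summation by parts gives
$$H_B^+(p\zeta)\le C\|p\|_B^2\,\Gamma_B,\qquad\Gamma_B=\max_k\Big|\sum_{i\in B,\,i\le k}\zeta_i\Big|^2\Big(\frac1L+\frac1\tau\sum_{i,i+1\in B}E_i\Big).\tag{12}$$
Here $\|p\|_B$ refers to the interval spanned by the block. By the Doob and Cauchy–Schwarz inequalities,
$$\mathbb E\,\Gamma_B^2\le C(1+L(L-1)/\tau)^2.\tag{13}$$

**Step 2: the mean of a block for large $\tau$.** Take $B=\{1,\dots,L\}$, and let $L\to\infty$ with $\tau/L^2\to\tau_0\in(0,\infty)$. Put $\Sigma=\sum_{i=1}^{L-1}E_i$ and $t_i=(E_1+\dots+E_{i-1})/\Sigma$. Substitute $v_i=g(t_i)/\sqrt L$. Linear interpolation minimizes $\int g'^2$, so
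$$H_B^+(\zeta)=\sup_{g\in H^1[0,1]}\Big\{\frac2{\sqrt L}\sum\zeta_ig(t_i)-\frac1L\sum g(t_i)^2-\frac\tau{2L\Sigma}\int_0^1g'^2\Big\}.$$
The same formula with $H_0^1$ gives $H_B^-(\zeta)$.

By Donsker's theorem and Skorokhod's representation, we may assume that $L^{-1/2}\sum_{t_i\le t}\zeta_i$ converges uniformly to a standard Brownian motion $\mathcal W(t)$. We may also assume that $L^{-1}\#\{t_i\le t\}\to t$ uniformly and $\Sigma/L\to1$. After integration by parts, the linear and quadratic forms converge in norm on $H^1$. The limiting quadratic form is coercive. So the supremum converges to that of $2\int g\,d\mathcal W-\int g^2-\frac{\tau_0}2\int g'^2$.

Expand $g$ in cosines or in sines, and use (13) for uniform integrability. We obtain
$$\mathbb EH_B^+(\zeta)\to\sum_{k\ge0}\frac1{1+\tau_0\pi^2k^2/2},\qquad\mathbb EH_B^-(\zeta)\to\sum_{k\ge1}\frac1{1+\tau_0\pi^2k^2/2}.\tag{14}$$
Both limits are within $1$ of $(2\tau_0)^{-1/2}$.

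**Step 3: the mean of a block for fixed $\tau$.** The sequence $\mathbb EH_B^+(\zeta)$ is subadditive in $L$, so $L^{-1}\mathbb EH_B^+(\zeta)$ converges to its infimum $m(\tau)$. By the spectral theorem, each term has the form $\int(1+\tau t)^{-1}\nu_L(dt)$, where $\nu_L$ has mass $\mathbb E\zeta_1^2=1/2$. A weak limit point $\nu$ on $[0,\infty]$ satisfies $m(\tau)=\int(1+\tau t)^{-1}\nu(dt)$.

Letting $\tau\to\infty$ gives $\nu(\{0\})\le\inf_LL^{-2}\mathbb E(\sum_{i\le L}\zeta_i)^2=0$. Test vectors supported on the even indices show that $m(\tau)>0$. So $\nu((0,\infty))>0$, and
$$\Psi(\tau)=1+\int_{(0,\infty)}\frac{\nu(dt)}{1+\tau^2t^2}$$
is bounded, continuous and strictly decreasing.

The maximizer in $H_B^+(\zeta)$ is bounded by $\max_B|\zeta_i|$, by the discrete maximum principle. Setting its two end values to zero costs at most $\max_B\zeta_i^2\,(2+\tau/E_1+\tau/E_{L-1})=o_P(L)$. Also $0\le H_B^-\le H_B^+\le\sum_B\zeta_i^2$, which gives uniform integrability. Hence
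$$L^{-1}\mathbb EH_B^\pm(\zeta)\to m(\tau).\tag{15}$$

**Step 4: the tails.** We bound (11) from above by partitioning the indices into blocks. In (1) we drop the $\kappa$-term and the edges between blocks. Note that $na_n^{-1/2}=\rho^{-1/2}\ge n^{1/4}$.

Indices with $y_i\le n^{-7/8}$ become singletons. They contribute $O^*(n^{1/8})$.

Split the remaining indices with $y_i\le2\delta$ into dyadic ranges $y\le y_i<2y$, separately in each tail. On the regular event, (9) shows that the gaps in such a range satisfy $\Delta_i\le CE_i/(ny^{9/8})=o(1)$. Hence $zn\rho/\sinh\Delta_i\ge\tau/E_i$ with $\tau=ca_ny^{9/8}$. Cut the range into at most $C(1+ny/\sqrt\tau)$ blocks of length at most $\lceil\sqrt\tau\rceil$. By (9), (12) and (13), its expected contribution on the regular event is at most $Cy^{-1/4}(1+na_n^{-1/2}y^{7/16})$.

The sum over all ranges is at most $Cn^{7/32}+C\delta^{3/16}na_n^{-1/2}$. So the tails are negligible relative to $na_n^{-1/2}$, as first $n\to\infty$ and then $\delta\to0$.

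**Step 5: the bulk.** Cut the indices with $y_i\ge\delta$ into blocks of length $L=\lceil\Lambda\sqrt{a_n}\rceil$ if $a=\infty$, and $L=\Lambda$ if $a<\infty$. Here $\Lambda$ is a fixed integer. Since $L=o(n)$, the leftover indices can be assigned to the tails. Let $x_B=F^{-1}(\min B/n)$. Uniformly over the blocks and $i\in B$,
$$\frac{zn\rho}{\sinh\Delta_i}=(1+o_P(1))\frac{\tau_B}{E_i},\qquad\tau_B=za_nf(x_B),\qquad\|p-p(x_B)\|_B=o_P(1).$$
By (12), (13) and the seminorm property, the bulk contributes at most $\sum_Bp(x_B)^2H_B^+(\zeta)+o_P(n/L)$, where $\tau=\tau_B$ in block $B$.

For a lower bound, restrict (11) to vectors $v$ that vanish outside these blocks and at their ends. The $\kappa$-term is then $O_P(\rho\log n)\,v^\top v=o_P(1)\,v^\top v$. So (11) is at least $\sum_Bp(x_B)^2H_B^-(\zeta)-o_P(n/L)$.

The summands are 1-dependent with bounded variances. Both sums therefore equal their means up to $o_P(n/L)$, and the means are Riemann sums. Let $n\to\infty$, then $\Lambda\to\infty$, then $\delta\to0$. Using (14) with $\tau_0=zf/\Lambda^2$, or (15), we obtain
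$$\begin{aligned}a_n^{1/2}\langle x,(1+zM)^{-1}x\rangle_n&\to(2z)^{-1/2}\int p^2\sqrt f\,dx&&(a=\infty),\\ \langle x,(1+zM)^{-1}x\rangle_n&\to\int p^2m(zaf)f\,dx&&(a<\infty).\end{aligned}$$
The case $z=1$ gives the bound on $|p\zeta|_-^2$.

**Step 6: from resolvents to $A$.** By uniqueness of Stieltjes transforms, the functions $(1+t)/(1+zt)$, $z>0$, span a dense subspace of $C[0,\infty]$. So for every $\varepsilon>0$ there are finitely many $c_k,z_k$ with
$$\Big|\frac1{1+t^2}-\sum_k\frac{c_k}{1+z_kt}\Big|\le\frac\varepsilon{1+t}\qquad(t\ge0).\tag{16}$$
Both limits in Step 5 are integrals of $(1+zt)^{-1}$ against a positive measure. For the first, use $(2z)^{-1/2}=\int_0^\infty(1+zt)^{-1}\frac{dt}{\pi\sqrt{2t}}$. By (16), we may replace $(1+zt)^{-1}$ by $(1+t^2)^{-1}$ on both sides. Since $\int_0^\infty(1+t^2)^{-1}\frac{dt}{\pi\sqrt{2t}}=\frac12$, the lemma follows for $p=q$. Polarization gives the general case. ∎

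When $a_n\to0$, only unusually short gaps are affected by the regularization.

**Lemma 5.** *If $a_n\to0$ and $p,q$ are tame, then*
$$\langle p\zeta,(1-A)\,q\zeta\rangle_n=\frac\pi8\,a_n\int pqf^2dx+o_P(a_n)+O_P\big(\sqrt{a_n/n}\big).$$

*Proof.* We may assume $a_n>0$ and work on the regular event. Define vectors $d_i$ by $d_i^\top v=(v_i-v_{i+1})/\sqrt2$, and put $t_i=n\rho/\sinh\Delta_i$ and $M_0=\sum_it_id_id_i^\top$. By (1) and the boundedness of $f$,
$$\|M-M_0\|\le a_n/n,\qquad t_i\le Ca_n/E_i.\tag{17}$$
Since $A=\operatorname{Re}(1+\mathrm iM)^{-1}$, the resolvent identity lets us replace $M$ by $M_0$ at a cost $O_P(a_n/n)$. Put $\beta_i=\min(1,Ca_n/E_i)$. These variables are independent, and $\mathbb E\beta_i^k\le C_ka_n$ for real $k>1$.

For $x=p\zeta$ let $j_i=t_id_i^\top(1+\mathrm iM_0)^{-1}x$ and $j_0=j_n=0$. Then $M_0(1+\mathrm iM_0)^{-1}x=\sum_ij_id_i$. Using $d_i^\top d_i=1$ and $d_i^\top d_{i\pm1}=-\frac12$, we find
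$$j_i=\frac{t_i}{1+\mathrm it_i}\Big(d_i^\top x+\mathrm i\,\frac{j_{i-1}+j_{i+1}}2\Big).$$
The prefactor has modulus at most $\beta_i\le1$. The averaging operator on a finite path has spectral radius less than one, so we may iterate. This writes $j_i$ as $j_i^0=t_i(1+\mathrm it_i)^{-1}d_i^\top x$ plus a sum over simple random walk paths from $i$ with at least one step. A path contributes at most its probability, times the product of the $\beta_k$ over the distinct sites it visits, times $|d_l^\top x|$ at its endpoint $l$.

Let $\|\cdot\|_k$ be the $L^k$ norm for the product of the uniform law of $i$ and $\mathbb P$ restricted to the regular event. Tame functions have all moments, so $\|d_i^\top x\|_{10}\le C$. The expected time during which a simple random walk has visited exactly $r$ sites equals $r$. Hölder's inequality with $\frac12=\frac25+\frac1{10}$ gives
$$\|j^0\|_2\le Ca_n^{2/5},\qquad\|j-j^0\|_2\le C\sum_{r\ge2}r(Ca_n)^{2r/5}\le Ca_n^{4/5}.$$
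Define $k_i$ and $k_i^0$ in the same way from $x'=q\zeta$. Hölder's inequality also gives $\|j_i^0k_{i\pm1}^0\|_1\le Ca_n^{8/5}$.

The form $x^\top M_0^2(1+M_0^2)^{-1}x'$ is the Hermitian inner product of $\sum j_id_i$ and $\sum k_id_i$. Therefore
$$\langle x,(1-A)x'\rangle_n=\frac1n\sum_i\frac{t_i^2}{1+t_i^2}(d_i^\top x)(d_i^\top x')+o_P(a_n).$$
By (9), the $i$-th summand is bounded by $Cy_i^{-1/4}\beta_i^2(1+E_{i-1}+E_i+E_{i+1})^2$. This bound has mean at most $Ca_ny_i^{-1/4}$, so the indices with $y_i\le\delta$ contribute $O_P(a_n\delta^{3/4})$.

For the other indices put $\xi_i=F^{-1}(i/n)$. Uniformly, $X_{(i)}-\xi_i\to0$ and $t_i=(1+o_P(1))a_nf(\xi_i)/E_i$. At a total cost $o_P(a_n)$, the summands can thus be replaced by
$$(pq)(\xi_i)\,\frac{a_n^2f(\xi_i)^2}{a_n^2f(\xi_i)^2+E_i^2}\cdot\frac{(E_{i-1}-E_{i+1})^2}8 .$$
These variables are 2-dependent with variances $O(a_n)$. The two random factors are independent, with means $(1+o(1))\frac\pi2a_nf(\xi_i)$ and $\frac14$. Apply Chebyshev's inequality and let $\delta\to0$. ∎

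### A.7 Proof of Theorem 2

We may argue along subsequences. If $n\gamma_n\ge1$, part (a) follows from Theorem 1. So assume $n\gamma_n\le1$ and $a_n\to a\in[0,\infty]$. Put $b_n=\min(a_n,a_n^{-1/2})$, and set $\Psi(0)=\frac32$ and $\Psi(\infty)=1$.

**The Hessian.** Let $p$ be tame. Since $\sum_i\kappa_i\le1+X_{(n)}-X_{(1)}$, formula (1) gives $\langle p,Mp\rangle_n=O^*(\rho)$. For $t\ge0$ we have $(t^2/(1+t^2))^2\le Ct/(1+t)$. Hence
$$|\langle(1-A)p,x\rangle_n|\le O^*(\rho^{1/2})\,|x|_-\le O^*(n^{-1/4})\,\|x\|_n\qquad\text{for all }x.\tag{18}$$
By (18) and Lemmas 2 and 3, $\langle W(pf),AW(qf)\rangle_n=Ppq+\langle p\zeta,Aq\zeta\rangle_n+o_P(1)$ for tame $p,q$. With Lemmas 3–5 and $\mathbb E\zeta_i^2=\frac12$, this gives for every $a\in[0,\infty]$
$$\langle W(pf),AW(qf)\rangle_n\to\int pq\,\Psi(af)f\,dx.\tag{19}$$

The map $W$ is positive and $\|A\|\le1$. So by (4), the third derivatives of $Q_n$ are uniformly $O^*(1)$ on each ball $|\theta-\theta_0|\le n^{-c}$. Uniformly on such a ball, (19) shows that $\nabla^2Q_n=O_P(1)$. As $\int\nabla^2f_\theta\,dx=0$, it also gives
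$$\tfrac12\nabla^2Q_n\to I\quad(a=\infty),\qquad\tfrac12\nabla^2Q_n\to\tfrac32I\quad(a=0).\tag{20}$$

**The gradient.** We work with one coordinate of $s$. By Lemma 2,
$$\bar E\,W(sf)=s+s\zeta+r,\qquad\bar E\,W(f)=\mathbf1+\zeta+r',$$
where $r$ and $r'$ have $\ell^1$ norms $O^*(1)$. Since $\langle W(sf),\mathbf1\rangle_n=\int sf=0$,
$$\langle s,\zeta\rangle_n=-P_ns+O^*(1/n).\tag{21}$$
The same identity and $A\mathbf1=\mathbf1$ give
$$\tfrac12\bar E^2\,\nabla Q_n(\theta_0)=\langle s+s\zeta+r,\,A(\zeta+r')\rangle_n .$$
We estimate the terms separately.

- We have $|\zeta|_-^2=O_P(\min(1,a_n^{-1/2}))$. By (18), $\langle s,A\zeta\rangle_n=\langle s,\zeta\rangle_n+O^*(\rho^{1/4}n^{-1/2})$, and $\rho\le n^{-1/2}$.
- By (18), $\langle s,Ar'\rangle_n=O^*(n^{-3/4})$. Also $\langle r,Ar'\rangle_n=O^*(1/n)$.
- The terms $\langle r,A\zeta\rangle_n$ and $\langle r',A\,s\zeta\rangle_n$ are $O^*(\sqrt{b_n/n}+1/n)$. If $a>0$, this follows from $\|Ap\zeta\|_n\le C|p\zeta|_-$ and Lemma 4. If $a=0$, use $\langle r,p\zeta\rangle_n=O^*(1/n)$ and the bound $\|(1-A)p\zeta\|_n^2=O_P(a_n+1/n)$ from Lemma 5.

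Note that $\sqrt{b_n/n}\le n^{-1/4}(n^{-1/2}+b_n)$. We conclude that
$$\tfrac12\nabla Q_n(\theta_0)=-P_ns+\langle s\zeta,A\zeta\rangle_n+o_P(n^{-1/2}+b_n).$$
Put $\chi_i=\zeta_i^2-\frac12+\frac12\zeta_i$. By (21), $-P_ns+\langle s,\zeta^2\rangle_n=\langle s,\chi\rangle_n+O^*(1/n)$. Up to $o_P(n^{-1/2}+b_n)$, Lemmas 4 and 5 now give
$$\tfrac12\nabla Q_n(\theta_0)=\begin{cases}-P_ns+\frac12a_n^{-1/2}\int s\sqrt f\,dx,&a=\infty,\\[2pt] \int s\,\Psi(af)f\,dx,&0<a<\infty,\\[2pt] \langle s,\chi\rangle_n-\frac\pi8a_n\int sf^2dx,&a=0.\end{cases}\tag{22}$$

Under Assumption 2, none of the three integrals vanishes. By (7) and integration by parts, their inner products with $\theta'(1)$ are, in order,
$$\int\sqrt f\,dx>0,\qquad\int\!\!\int_0^{f(x)}\!\big(\Psi(au)-\Psi(af(x))\big)\,du\,dx>0,\qquad-\frac12\int f^2dx<0.\tag{23}$$

**Part (a).** Here $a_n\ge n^{\eta/2}$. By Lemmas 2 and 4,
$$Q_n(\theta_0)=\langle W(f)-\mathbf1,A(W(f)-\mathbf1)\rangle_n=O_P(a_n^{-1/2})+O^*(1/n).$$
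By Lemma 1, there is a $c>0$ such that $|\hat\theta_n-\theta_0|\le n^{-c}$ with probability tending to one. The first-order condition, (20) and (22) give the expansion.

**Part (c).** We first prove a polynomial rate. Choose $\omega\in(0,1/20)$ with $a_n\le n^{-6\omega}$. Let $\mathcal I=\{f\ge n^{-\omega}\}$, which is an interval of length at most $n^\omega$. Call $i$ *good* if $X_{(i)}\in\mathcal I$ and $E_{i-1},E_i\ge n^{-3\omega}$. Let $\Pi$ be the projection onto the good coordinates.

By (17), $\|M\Pi\|\le Cn^{-3\omega}$. Take $v=\Pi x$ in the inequality $x^\top Ax\ge2x^\top v-v^\top(1+M^2)v$. This yields
$$Q_n(\theta)+1\ge(1-Cn^{-6\omega})\,\|\Pi W(f_\theta)\|_n^2 .$$

Put $p_\theta=f_\theta/f$. The gaps adjacent to sample points in $\mathcal I$ have length $O^*(n^{\omega-1})$. On these gaps and on $\mathcal I$, we have $p_\theta\le Cn^\omega$ and $|p_\theta'|\le Cn^{2\omega}$. By (10), uniformly in $\theta$ and $X_{(i)}\in\mathcal I$,
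$$W_i(f_\theta)\ge n\int\ell_if_\theta=(1+\zeta_i)\big(p_\theta(X_{(i)})+O_P(n^{\omega-1/2})\big).$$
Consider the average $n^{-1}\sum_i(1+\zeta_i)^2(p_\theta^21_{\mathcal I})(X_{(i)})$. The indices that are not good contribute $O_P(n^{2\omega-3\omega})$ to it. Moreover $\|p_\theta^21_{\mathcal I}\|_{\mathbb R}\le Cn^{4\omega}$. Sum by parts against the partial sums of $(1+\zeta_i)^2-\frac32$, and then against the empirical process. The average equals $\frac32\int_{\mathcal I}f_\theta^2/f+O_P(n^{4\omega-1/2})$. Uniformly in $\theta$, therefore,
$$Q_n(\theta)+1\ge\frac32\int_{\mathcal I}\frac{f_\theta^2}f-O_P(n^{-\omega}).$$
On the other hand, $Q_n(\theta_0)+1\le\|W(f)\|_n^2=\frac32+O^*(n^{-1/2})$. By the Cauchy–Schwarz inequality,
$$\int_{\mathcal I}\frac{f_\theta^2}f\ge1+\Big(\int_{\mathcal I}|f_\theta-f|\Big)^2-2P_\theta(\mathcal I^c).$$
With the $L^1$ bound of Lemma 1, we obtain
$$|\hat\theta_n-\theta_0|^2\le CP_{\hat\theta_n}(\mathcal I^c)+CP(\mathcal I^c)+O_P(n^{-\omega}).$$
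Since $P_\theta\ll P$, Dini's theorem gives $\sup_\theta P_\theta(\mathcal I^c)\to0$. So $\hat\theta_n$ is consistent. By (3),
$$P_\theta(\mathcal I^c)\le\sup_{\mathcal I^c}f_\theta^{1/2}\int f_\theta^{1/2}\le C(n^{-\omega/2}+|\theta-\theta_0|^3).$$
Hence $|\hat\theta_n-\theta_0|=O_P(n^{-\omega/4})$.

Now (20) and (22) give the expansion, with $Z_n=-\frac23I^{-1}\sqrt n\langle s,\chi\rangle_n$. To compute its variance, put $\tilde E_i=E_i-1$. Up to boundary terms,
$$\sum_i\chi_i=\frac12\sum_i(\tilde E_i^2-1+\tilde E_i)+\frac12\sum_i\tilde E_{i-1}\tilde E_i,$$
and all these summands are uncorrelated. From $\mathbb E\tilde E_i^3=2$ and $\mathbb E\tilde E_i^4=9$ we get $\varsigma^2=\frac{13}4+\frac14=\frac72$. By Lemma 3, $Z_n$ is asymptotically normal with covariance $\frac49\cdot\frac72I^{-1}=\frac{14}9I^{-1}$.

**Part (b).** Here $0<a<\infty$. We first find a parameter that does better than $\theta_0$. By Assumptions 1(ii) and 2, $p=f_{\theta(\sigma)}/f$ satisfies $|p|+|p'|\le Cf^{-1/5}$. Lemma 2 gives $\|W(pf)-p(1+\zeta)\|_n=o_P(1)$. Approximating $p$ in $L^4(P)$ by tame functions extends (19) to it. Thus
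$$Q_n(\theta(\sigma))+1\to\mathcal Q(\sigma):=\int\frac{f_{\theta(\sigma)}^2}f\,\Psi(af)\,dx .$$
The same assumptions allow differentiation under the integral. The left derivative $\mathcal Q'(1)$ is twice the middle quantity in (23), so it is positive. Fix $\sigma<1$ with $\delta:=\mathcal Q(1)-\mathcal Q(\sigma)>0$. Then
$$Q_n(\hat\theta_n)\le Q_n(\theta_0)-\delta+o_P(1).\tag{24}$$

It remains to show that this gain is impossible near $\theta_0$. Put
$$u=(1+M)^{-1}W(f_{\hat\theta_n}-f),\qquad v=(1+M)A\,W(f).$$
Since $A\ge0$, we have $Q_n(\hat\theta_n)-Q_n(\theta_0)\ge2\langle u,v\rangle_n$. With probability tending to one, $Q_n(\hat\theta_n)\le Q_n(\theta_0)\le1$. As $(1+M)^{-2}\le A$, this implies $\|u\|_n\le3$.

The symmetric matrix $M$ has zero row sums and nonpositive off-diagonal entries. So $(1+zM)^{-1}$ is doubly stochastic for each $z>0$. Consequently,
$$n^{-1}\sum_i|u_i|\le\|f_{\hat\theta_n}-f\|_{L^1}\le C|\hat\theta_n-\theta_0|.$$

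By (16), $(1+M)A$ is arbitrarily close in operator norm to a fixed linear combination of the identity and such resolvents. Such a combination is bounded on $\ell^\infty$, uniformly in $n$. Also, $W(f)$ is within $o_P(1)$ of $\mathbf1+\zeta$ in $\|\cdot\|_n$, and the entries of $\zeta$ can be truncated with small error.

Hence there is a constant $C_0$ such that, with probability tending to one, $v=v'+v''$ with $\max_i|v_i'|\le C_0$ and $\|v''\|_n\le\delta/12$. It follows that
$$Q_n(\hat\theta_n)-Q_n(\theta_0)\ge-\delta/2-CC_0|\hat\theta_n-\theta_0|.$$
Together with (24), this proves (b). ∎

### A.8 Proof of Theorem 3

(b) Suppose that $\min\{(n^2\gamma_n)^{-1},n^5\gamma_n\}$ is bounded. Every subsequence has a further subsequence on which $n\gamma_n\ge1$, or $cn^{-2}\le\gamma_n\le1/n$, or $\gamma_n\le Cn^{-5}$. Tightness follows from Theorem 1, Theorem 2(a) or Theorem 2(c), respectively.

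Conversely, suppose the minimum is unbounded. We have
$$\sqrt n\,b_n=\min\{(n^2\gamma_n)^{-1/4},(n^5\gamma_n)^{1/2}\}.$$
So there is a subsequence on which $\sqrt n\,b_n\to\infty$, $n\gamma_n\le1$ and $a_n\to a\in[0,\infty]$. By (22) and (23), $\nabla Q_n(\theta_0)/b_n$ converges in probability to a nonzero vector along it. If $\hat\theta_n$ were $\sqrt n$-consistent, the first-order condition and the bound $\nabla^2Q_n=O_P(1)$ would give $\nabla Q_n(\theta_0)=O_P(n^{-1/2})$. This is a contradiction.

(a) Sufficiency follows from Theorem 2(a). Suppose now that $\hat\theta_n$ is efficient. Theorem 1, applied along subsequences, shows that $\gamma_n\to0$. If $n^2\gamma_n\not\to\infty$, then by (b) there is a subsequence on which $n^2\gamma_n$ has a finite positive limit or $n^5\gamma_n$ has a finite limit. In the first case, Theorem 2(a) and (23) give a limit law with nonzero mean. In the second, Theorem 2(c) gives the limiting covariance $\frac{14}9I^{-1}$. Both contradict efficiency. ∎
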